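\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\bm}{\mathbf m}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}
\title{On the stable sampling rate of parallel MRI in homogeneous media:\\ critical acceleration and sharp exponents}
\author{Claude}
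\date{Autonomous unpublished manuscript}

\begin{abstract}
In parallel MRI each Fourier frequency is observed through several coils, whose sensitivities obey Maxwell's equations. We ask how far this lowers the stable sampling rate for wavelets when the coils, the frequencies and the reconstruction method can all be chosen freely. Consider a homogeneous three-dimensional body of unit thickness and complex wavenumber $\beta$, which is itself the source of the noise. Let $R$ be the number of wavelet coefficients per unit volume divided by the number of frequencies, and put
\[
\Gamma=\frac{1}{6\pi R}\im\Big(\beta^3-(\beta^2-2\pi R)^{3/2}\Big),\qquad T=2+|\beta|+\sqrt R .
\]
We prove that the condition number $\exp(\Gamma+o(T))$ is attainable at all sufficiently fine wavelet scales. For flat boxes whose aspect ratio tends to infinity, no choice of coils, frequencies and perfect method does better. For real $\beta$ this gives a sharp threshold $R^*=\beta^2/2\pi$ between polynomial and exponential ill-conditioning. For balls and all other centrally symmetric convex bodies, the same exponent is optimal among evenly spread sets of frequencies, provided $|\beta|^2=O(R)$. The results hold for Maxwell's equations with $|\beta|\ge1$, and for the scalar Helmholtz model without this restriction.
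\end{abstract}
\end{frontmatter}

\section{Introduction}
The duration of a magnetic resonance scan is governed by the number of Fourier frequencies that must be visited. The standard way to reduce this number is parallel imaging, in which the signal is recorded by many coils at once \cite{SENSE}. This paper is about the limit of that technique.

\subsection{Receiver coils in imaging}
A coil with sensitivity $s$ measures the Fourier transform of $fs$, where $f$ is the image. If $s$ were arbitrary, enough coils would make a single frequency sufficient. However, the coils lie outside the body, so $s$ solves a wave equation inside it. Moreover, the field through which a coil receives signal also determines the thermal noise that it receives from the body. Optimizing over all such fields gives the \emph{ultimate intrinsic signal-to-noise ratio} \cite{OA}.

Ohliger, Grant and Sodickson \cite{OGS} and Wiesinger, Boesiger and Pruessmann \cite{WBP} computed this quantity numerically for homogeneous bodies and Cartesian undersampling. These computations show mild noise amplification up to a critical acceleration and roughly exponential growth beyond it. The critical value increases when the wavelength becomes shorter than the body. Three questions follow. Where exactly is the threshold? What is the rate of growth? Can a better set of frequencies avoid it?

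\subsection{Generalized sampling}
For one coil in one dimension, questions of this kind were studied by Adcock, Hansen and Poon \cite{AHP}. They showed that generalized sampling, a least-squares method, stably recovers $N$ wavelet coefficients from $O(N)$ Fourier samples. They also found a critical ratio of samples to coefficients, below which every method that is exact on the wavelet space is exponentially ill-conditioned. They proposed this analysis as a first step towards a theory of the multi-coil scheme of \cite{SENSE}. We determine the corresponding stable sampling rate when the coils are optimized as well.

\subsection{Main results}
Throughout, the body is homogeneous and has unit thickness, and the wavelet scale is fine compared with $1/T$. The quantities $R$, $\Gamma$ and $T$ are those of the abstract, and $|\beta|\ge1$ in the Maxwell model.

First, we construct a set of frequencies for which generalized sampling, with suitable coils, has condition number at most $\exp(\Gamma+C\sqrt{T\log T})$. For real $\beta$ and $R\le(1-\epsilon)\beta^2/2\pi$, the bound improves to a power of $T$.

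Second, we show that $\Gamma$ is universal for flat bodies. In a $W\times W\times1$ box with $W\ge1000$, every set of frequencies, every array and every perfect method has condition number at least $\exp(\Gamma-CTW^{-2/5}-C\log T)$. For real $\beta$, the stable sampling rate is therefore determined asymptotically as $W\to\infty$, constant included.

Third, we show that flatness is not needed if the frequencies are evenly spread and $|\beta|^2=O(R)$. In that class, all centrally symmetric convex bodies of unit thickness have the same optimal exponent $\Gamma$. We do not determine the exponent for round bodies with unrestricted frequencies.

\subsection{Related works}
The closest works are \cite{OGS,WBP}, whose physical model we adopt. To our knowledge, neither the threshold nor the exponent had been established, and those studies do not optimize over arbitrary frequencies. The theory of \cite{AHP} was extended to two dimensions in \cite{AHKM} and to nonuniform samples in \cite{AGR}, in both cases for one coil. Athalye, Lustig and Uecker \cite{ALU} use reproducing kernels to assess a given array and sampling pattern. Chun and Adcock \cite{CA} prove compressed sensing guarantees in which the number of samples per sensor is inversely proportional to the number of sensors. Their sensor profiles need not satisfy a field equation.

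The value of the threshold agrees with a count of degrees of freedom in the spirit of \cite{Landau,BF}. The exponent requires a finer argument. We borrow the reduction of wavelets to trigonometric polynomials from \cite{AHP}, volume sampling from \cite{DRVW}, Carleman estimates and their dual use from \cite{Hor}, and the form of nonradiating sources from \cite{DW}.

\subsection{Outline}
Section \ref{s:setup} defines the model, and Section \ref{s:ex} evaluates the exponent in three examples. The theorems are stated in Section \ref{s:main} and proved in Sections \ref{s:upper}--\ref{s:round}.

\section{Generalized sampling with several coils}\label{s:setup}

\subsection{The sampling and reconstruction spaces}
The body is a bounded open set $D\subset\R^3$, and we write $x=(x',x_3)$. The wavenumber satisfies $\re\beta\ge0$ and $\im\beta\ge0$. Let $P=\Delta+\beta^2$. We treat two Hilbert spaces $(\cS(D),\|\cdot\|_*)$ of sensitivities simultaneously.
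\begin{enumerate}
\item[(a)] \emph{Scalar model.} Here $\cS(D)=\{s\in L^2(D):Ps=0\}$, with the $L^2$ norm.
\item[(b)] \emph{Maxwell model}, for $|\beta|\ge1$. Fix an orthonormal frame whose third vector is the direction of the static field. In this frame, $\cS(D)$ consists of the functions $s=(\curl E)_1-i(\curl E)_2$ with $E\in L^2(D)^3$ and $\curl\curl E=\beta^2E$. The norm $\|s\|_*$ is the least possible value of $\|E\|_{L^2(D)}$.
\end{enumerate}
Up to a constant factor, $\|E\|^2_{L^2(D)}$ is the variance of the body noise received by the coil \cite{OA,WBP}. An \emph{array} is a finite family $(s_l)$ in $\cS(D)$ with $\|\sum a_ls_l\|_*^2\le\sum|a_l|^2$ for all scalars $a_l$. Any set of coils has this form once its noise has been whitened, even if there are further independent sources of noise.

A \emph{pattern} is a multiset $\Lambda$ of $M$ points of $\R^3$. The data are
\[
Af=\Big(\int f(x)s_l(x)e^{-ik\cdot x}\,dx\Big)_{k\in\Lambda,\ l}.
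\]

Let $\phi$ be an orthonormal scaling function supported in $[0,a]$, and let $\Phi=\phi\otimes\phi\otimes\phi$. Put $h=2^{-J}$ and $\Phi_\bm=h^{-3/2}\Phi(\cdot/h-\bm)$ for $\bm\in\Z^3$. The reconstruction space $\cT$ is spanned by those $\Phi_\bm$ with $h(\bm+[0,a]^3)\subset D$. There are $N=h^{-3}$ basis functions per unit volume. We say that $\Lambda$ has \emph{acceleration $R$} if $M\le N/R$.

\subsection{Optimality of generalized sampling}
Define Hermitian forms on $\cT$, and a number $\kappa(\Lambda)\in(0,\infty]$, by
\[
\cE_k(f)=\sup_{\|s\|_*\le1}\Big|\int fse^{-ik\cdot x}\Big|^2,\qquad
\cE_\Lambda=\sum_{k\in\Lambda}\cE_k,\qquad
\kappa(\Lambda)^{-2}=\min_{f\in\cT,\ \|f\|=1}\cE_\Lambda(f).
\]
Every array satisfies $|Af|^2\le\cE_\Lambda(f)$. Equality holds in the limit along initial segments of an orthonormal basis of $\cS(D)$.

Following \cite{AHP}, a possibly nonlinear map $G$ from data to $\cT$ is \emph{perfect} if $G(Af)=f$ for $f\in\cT$. Its condition number is
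\[
\sup_{f\in\cT}\limsup_{v\to0}\frac{\|G(Af+v)-G(Af)\|}{|v|}.
\]
Taking $v\in A\cT$ shows that this is at least $\max_{f\in\cT\setminus\{0\}}\|f\|/|Af|$, and least squares gives equality. Hence $\kappa(\Lambda)$ is the infimum of the condition number over all arrays and all perfect methods. The stable sampling rate is
\[
\Theta(N;\theta)=\min\{|\Lambda|:\kappa(\Lambda)<\theta\}.
\]

\begin{remark}
Perfectness is not essential. Suppose that $\|G(Af+v)-f\|\le\frac12\|f\|+\theta|v|$ for all $f\in\cT$ and all $v$. Then $G(0)=0$, and the choice $v=-Af$ gives $\theta\ge\kappa(\Lambda)/2$.
\end{remark}

\subsection{Two properties of the sensitivities}
From now on $R\ge1$ and $T=2+|\beta|+\sqrt R$. The letters $C,c$ denote positive constants that depend only on $\phi$, unless stated otherwise. We always assume that
\begin{equation}\label{fine}
2^J\ge CT
\end{equation}
with $C$ sufficiently large. Let $\delta$ be the power of two in $(1/(64T),1/(32T)]$. By \eqref{fine} we may assume $2ah\le\delta$. The proofs use only the following facts about $\cS(D)$.

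\begin{lemma}\label{l:fields}
(i) Every $s\in\cS(D)$ solves $Ps=0$, and $|\partial^\alpha s(x)|\le T^C\|s\|_*$ for $|\alpha|\le6$ and $\operatorname{dist}(x,\R^3\setminus D)\ge\delta$.

(ii) If $s\in H^3(D)$ and $Ps=0$, then $s\in\cS(D)$ and $\|s\|_*\le C\|s\|_{H^3(D)}$.
\end{lemma}
\begin{proof}
Rescaling a ball of radius $\delta$ to unit size makes the wavenumber bounded, so (i) is interior elliptic regularity. In the Maxwell model we apply this to the components of $E$. They solve $PE=0$ because $\operatorname{div}E=0$.

Part (ii) needs proof only in the Maxwell model. Work in the frame of (b), let $\partial_\pm=\partial_1\pm i\partial_2$, and define a vector field $H$ by
\[
H_1-iH_2=s,\qquad H_1+iH_2=\beta^{-2}\partial_+^2s,\qquad H_3=\tfrac12\beta^{-2}\partial_3\partial_+s .
\]
Then $PH=0$ and $\operatorname{div}H=\frac12\partial_+(s+\beta^{-2}\Delta s)=0$. Thus $E=\beta^{-2}\curl H$ satisfies $\curl E=H$ and $\curl\curl E=\beta^2E$.
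\end{proof}

We shall also use a trace bound. Let $V$ be linear on $\cS(D)$, with $|Vs(x)|\le K\|s\|_*$ on a set $\Omega$. Then $\sum_i|Vs_i(x)|^2\le K^2$ on $\Omega$ for any orthonormal basis $(s_i)$, and therefore
\begin{equation}\label{trace}
f\mapsto\sup_{\|s\|_*\le1}\Big|\int f\,(Vs)\,e^{-ik\cdot x}\Big|^2\quad\text{has trace at most }K^2|\Omega|\text{ on }L^2(\Omega).
\end{equation}

\section{Examples}\label{s:ex}
All square roots are taken in the closed first quadrant. For $q\in\R^2$ and $r\ge0$ put
\[
\zeta(q)=\sqrt{\beta^2-|q|^2},\qquad b(q)=\im\zeta(q),\qquad B(r)=\im\sqrt{\beta^2-2\pi r}.
\]
The waves $e^{-iq\cdot x'\pm i\zeta(q)x_3}$ solve $Ps=0$ and decay at rate $b(q)$ away from one face of a slab. Since $2b^2=|\zeta^2|-\re\zeta^2$, the function $B$ is nondecreasing and $b(q)\ge|q|-|\beta|$. We define
\begin{equation}\label{Gamma}
\Gamma=\Gamma(R)=\frac1{2R}\int_0^RB(r)\,dr=\frac1{6\pi R}\im\Big(\beta^3-\big(\sqrt{\beta^2-2\pi R}\,\big)^3\Big).
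\end{equation}
With $y_0=B(R)$ we have $2\Gamma\le y_0\le3T$. The substitution $|q|^2=2\pi r$ gives
\begin{equation}\label{legendre}
\int_{\R^2}(y_0-b(q))_+\,dq=2\pi^2R\,(y_0-2\Gamma).
\end{equation}
Per unit area of the slab, $r$ waves have $|q|^2\le2\pi r$. Thus $e^\Gamma$ is the geometric mean of the attenuation from face to mid-plane of the $R$ most penetrating waves.

\begin{enumerate}
\item \textbf{Long waves.} For $\beta=0$ we get $\Gamma=\frac13\sqrt{2\pi R}$. The least penetrating of the $R$ waves would suggest the larger value $\frac12\sqrt{2\pi R}$.
\item \textbf{Negligible absorption.} For real $\beta$, put $R^*=\beta^2/2\pi$. Then
\begin{equation}\label{real}
\Gamma=\tfrac13\sqrt{2\pi R}\,\big(1-R^*/R\big)_+^{3/2}.
\end{equation}
\item \textbf{Conducting tissue.} If $\re\beta>0$ and $\im\beta>0$, then $\Gamma$ is analytic in $R$ and exceeds $\frac12\im\beta$. Absorption rounds off the transition in \eqref{real}.
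\end{enumerate}

\section{Main results}\label{s:main}
All statements hold in both models, under assumption \eqref{fine}.

\subsection{Attainability of the exponent}
\begin{theorem}\label{t:upper}
Let $D\subset\R^2\times(0,1)$. There is a pattern with acceleration $R$ such that
\[
\log\kappa(\Lambda)\le\Gamma+C\sqrt{T\log T}.
\]
If $\beta$ is real and $R\le(1-\epsilon)R^*$ with $\epsilon>0$, there is one with $\log\kappa(\Lambda)\le C(\epsilon^{-2}+\log T)$.
\end{theorem}

\subsection{Universality for flat bodies}
\begin{theorem}\label{t:flat}
Let $D\supset(0,W)^2\times(0,1)$ with $W\ge1000$. Every pattern with acceleration $R$ satisfies
\[
\log\kappa(\Lambda)\ge\Gamma-C\big(TW^{-2/5}+\log T\big).
\]
\end{theorem}

The frequencies may be clustered, repeated or arbitrarily large, and the coils may surround the box on all sides. The error term does not depend on $N$. For real $\beta$ and $R\ge(1+\epsilon)R^*$, the theorem gives $\kappa(\Lambda)\ge\exp(c_\epsilon\sqrt R)$ once $W$ and $R$ exceed a constant depending on $\epsilon$. In this sense $R^*$ is a sharp threshold. The two theorems also determine the stable sampling rate.

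\begin{corollary}\label{c:rate}
Let $\beta$ be real and $D=(0,W)^2\times(0,1)$. For $\theta>1$, let $R_\theta>R^*$ solve
\[
(2\pi R_\theta-\beta^2)^{3/2}=6\pi R_\theta\log\theta .
\]
If $W$, $\log\theta/\log(2+\beta)$ and $2^J/(\beta+\log\theta)$ all tend to infinity, then
\[
\Theta(N;\theta)=(1+o(1))\,N/R_\theta .
\]
In particular, $\Theta\sim2\pi N/\beta^2$ if also $\log\theta=o(\beta)$, and $\Theta\sim2\pi N/(3\log\theta)^2$ if also $\beta=o(\log\theta)$.
\end{corollary}

\subsection{Sharp results for round bodies}
Let $\widetilde\Lambda=\Lambda+2\pi h^{-1}\Z^3$, counted with multiplicity. Its mean density is $M/(8\pi^3N)$.

\begin{definition}
A pattern has \emph{local acceleration $R$ at scale $\ell$} if every translate of $[0,\ell)^3$ contains at most $\ell^3/(8\pi^3R)$ points of $\widetilde\Lambda$.
\end{definition}

By averaging, such a pattern has acceleration $R$.

\begin{theorem}\label{t:round}
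Suppose that $|\beta|^2\le\gamma R$, and allow all constants to depend on $\gamma$.
\begin{enumerate}
\item[(i)] Let $D$ contain an open ball of diameter $1$, and let $1\le\ell\le T$. Every pattern with local acceleration $R$ at scale $\ell$ satisfies $\log\kappa(\Lambda)\ge\Gamma-C\ell\log T$.
\item[(ii)] Let $D\subset\R^2\times(0,1)$, $T\ge C$ and $T^{4/5}\le\ell\le T/\log T$. Some pattern with local acceleration $R$ at scale $\ell$ satisfies $\log\kappa(\Lambda)\le\Gamma+C\ell\log T$.
\end{enumerate}
\end{theorem}

A centrally symmetric convex body of minimal width $1$ satisfies both geometric hypotheses in suitable coordinates. For $T^{4/5}\le\ell=o(T/\log T)$, its optimal exponent in this class of patterns is therefore $\Gamma+o(T)$. This includes the homogeneous sphere of \cite{WBP}.

\section{Proof of Theorem \ref{t:upper}}\label{s:upper}
We sample along randomly placed lines. This reduces the problem to polynomial interpolation at random complex nodes.

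\subsection{The sampling pattern}
Let $n$ be a power of two with $2\le n\le T$. Let $Q/2\pi$ be the power of two in $[C_0T,2C_0T)$, where $C_0$ is a large absolute constant. Let $d$ be the least number with $d\ge2\pi\sqrt{R/n}$ and $Q/d\in\mathbb N$. Then $d=2\pi\sqrt{R/n}\,(1+O(n^{-1/2}))$.

Tile $\R^2$ by square cells of side $d$. For each cell $\alpha$ modulo $Q\Z^2$, choose $k'_\alpha$ uniformly in the cell and $t_\alpha$ uniformly in $[0,2\pi n)$, all independently. Extend these choices periodically, and set
\[
\widetilde\Lambda=\{(k'_\alpha,\,t_\alpha+2\pi nl):\alpha\text{ a cell},\ l\in\Z\}.
\]
This set is $2\pi/h$-periodic and has density $1/(2\pi nd^2)\le1/(8\pi^3R)$. Any set $\Lambda$ of representatives modulo $2\pi h^{-1}\Z^3$ thus has acceleration $R$.

Write $\hat f(z)=\int fe^{-iz\cdot x}dx$ for $z\in\mathbb C^3$. The identity $\sum_l|\hat\phi(t+2\pi l)|^2=1$ and compactness give $\inf_t\max_l|\hat\phi(t+2\pi l)|>0$; see \cite[Lemma 5.4]{AHP}. We can therefore choose the representatives so that $|\hat\Phi(hk)|\ge2c$. Since $\nabla\hat\Phi$ is bounded on $\{|\im z|\le1\}$, \eqref{fine} gives
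\begin{equation}\label{Phi}
|\hat\Phi(hz)|\ge c\qquad\text{whenever }k\in\Lambda,\ |z-k|\le CT.
\end{equation}

\subsection{Interpolation at random nodes}
For $p\in\R^2$ define
\[
w_\alpha^\pm=\exp\big(-i(t_\alpha\pm\zeta(p-k'_\alpha))/n\big),\qquad\text{so that}\quad|w^\pm_\alpha|=e^{\pm b(p-k'_\alpha)/n}.
\]
The norm of a polynomial is the $\ell^2$ norm of its coefficients.

\begin{proposition}\label{p:nodes}
Let $R_1=R(1+Cn^{-1/2})$ and $\Gamma_1=\Gamma+C(n^{-1/2}B(R_1)+\sqrt{n\log T}+\log T)$. With probability at least $2/3$, the following holds for all $p\in\R^2$. There is a set $I$ of $n/2$ cells, each with $|p-k'_\alpha|^2\le2\pi R_1$, such that every polynomial $F$ of degree less than $n$ satisfies
\[
\|F\|\le e^{\Gamma_1}\max_{\alpha\in I,\,\pm}\frac{|F(w^\pm_\alpha)|}{\max(1,|w_\alpha^\pm|)^{n-1}} .
\]
\end{proposition}

\begin{proof}
\emph{Moduli.} Fix $p$, and number the $n/2+4$ cells with centres nearest to $p$ in order of distance. Comparing areas gives $|p-k'_i|\le d(\sqrt{i/\pi}+2)$. This remains true if $p$ is moved by at most $d/2$ with the numbering kept fixed. For large $C_0$ these cells are distinct modulo $Q\Z^2$. We have $|p-k_i'|^2/2\pi\le2R(i+C\sqrt n)/n\le R_1$. Since $B$ is nondecreasing,
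\begin{equation}\label{moduli}
\frac1n\sum_ib(p-k'_i)\le\frac1{2R}\int_0^{R_1}B(r)\,dr\le\Gamma+Cn^{-1/2}B(R_1).
\end{equation}

\emph{Separation.} Let $\varrho(w,w')=|w-w'|/\max(|w|,|w'|)$. This is a $1$-Lipschitz function of $\log(w/w')$. Let $\varepsilon$ be small. Call $i$ \emph{bad} if one of the following holds:
\begin{itemize}
\item $\varrho(w_i^+,w_i^-)<\varepsilon$;
\item $\varrho(w_i^\pm,w)<\varepsilon$ for some sign and some $w$ that is an $n$th root of unity or a node of smaller index.
\end{itemize}
Condition on the cells of smaller index. The second event has probability at most $Cn\varepsilon$, since the argument of $w_i^\pm$ is uniform. The first forces $\zeta(p-k_i')$ to lie within $Cn\varepsilon$ of $\pi n\Z$. Then $|p-k'_i|^2$ lies in one of $CT$ intervals of length $CTn\varepsilon$. As $d^2\ge1/T$, this has probability at most $CT^4\varepsilon$. Consequently, five or more indices are bad with probability at most $CT^{25}\varepsilon^5$.

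Take a $Q$-periodic net in $\R^2$ of mesh $c\varepsilon^2/T$, with at most $CT^4\varepsilon^{-4}$ points per period. Choose $\varepsilon=cT^{-29}$. With probability at least $5/6$, every net point has at most four bad indices.

\emph{Potentials.} Put $Y_i(w)=\log\varrho(w,w_i^+)+\log\varrho(w,w_i^-)$. Fix a net point, a set $I$ of $n/2$ of its indices, and $j\in I$. Let $w$ be an $n$th root of unity or one of $w_j^\pm$. Condition on $t_j$ and on all the $k'_\alpha$.

The variables $Y_i(w)$, $i\in I\setminus\{j\}$, are then independent. Each is a sum of two terms distributed as $\log|1-re^{i\vartheta}|$, with $r\le1$ fixed and $\vartheta$ uniform. Hence $\mathbb EY_i=0$ by Jensen's formula, and $\mathbb Ee^{|Y_i|/4}\le C$ by Cauchy--Schwarz. By Bernstein's inequality \cite[Theorem 2.8.1]{Ver}, their sum exceeds $C(\sqrt{nu}+u)$ in modulus with probability at most $2e^{-u}$. There are at most $T^C$ choices of net point, $I$, $j$ and $w$. So with probability at least $5/6$, all of them satisfy
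\begin{equation}\label{pot}
\Big|\sum_{i\in I\setminus\{j\}}Y_i(w)\Big|\le C\big(\sqrt{n\log T}+\log T\big).
\end{equation}

\emph{Interpolation.} Suppose that both events occur. Given any $p$, let $I$ consist of $n/2$ indices that are not bad at the nearest net point. Since $\zeta$ takes values in the first quadrant, $|\zeta(q)-\zeta(\tilde q)|^2\le\big||q|^2-|\tilde q|^2\big|$. Moving from the net point to $p$ therefore changes each $\log w_i^\pm$ by at most $\varepsilon/(4n)$. All relevant values of $\varrho$ were at least $\varepsilon$, so they change by factors within $1/(2n)$ of $1$. Hence \eqref{pot} holds at $p$, with a larger constant.

Relabel the $n$ nodes as $w_1,\dots,w_n$, and let $L_j$ be their Lagrange polynomials. For $w^n=1$,
\[
|L_j(w)|\max(1,|w_j|)^{n-1}=\prod_{i\ne j}\frac{\max(1,|w_i|)\max(1,|w_j|)}{\max(|w_i|,|w_j|)}\ \prod_{i\ne j}\frac{\varrho(w,w_i)}{\varrho(w_j,w_i)} .
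\]
A factor of the first product equals $1$ if $w_i$ and $w_j$ lie on opposite sides of the unit circle. Otherwise it is at most $e^{|\log|w_i||}$. Each pair of nodes thus contributes at most once, and \eqref{moduli} bounds the logarithm of this product. In the second product, the partner of $w_j$ contributes at most $4/\varepsilon$, and \eqref{pot} controls the rest. The claim follows from Lagrange's formula and $\|F\|\le\max_{w^n=1}|F(w)|$.
\end{proof}

\subsection{The proof}
\begin{proof}[Proof of Theorem \ref{t:upper}]
Fix a pattern for which Proposition \ref{p:nodes} holds. For $g\in L^2(\R^2)$ supported in $\{|q|^2\le2\pi R_1\}$, consider the sensitivities
\[
\int g(q)e^{-iq\cdot x'+i\zeta(q)x_3}dq,\qquad\int g(q)e^{-iq\cdot x'+i\zeta(q)(1-x_3)}dq .
\]
By Plancherel's theorem and Lemma \ref{l:fields}(ii), both have norm at most $CT^3\|g\|$. Optimizing over $g$ gives
\begin{equation}\label{Ek}
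\cE_k(f)\ge cT^{-6}\int_{|q|^2\le2\pi R_1}\Big(|\hat f(k'+q,k_3-\zeta)|^2+e^{-2b}|\hat f(k'+q,k_3+\zeta)|^2\Big)dq .
\end{equation}
If $f=\sum a_\bm\Phi_\bm\in\cT$, then $\hat f(z)=h^{3/2}\hat\Phi(hz)H(z)$, where $H(z)=\sum a_\bm e^{-ih\bm\cdot z}$ and $0\le\bm_3<1/h$. By \eqref{Phi}, we may replace $|\hat f|^2$ by $ch^3|H|^2$ in \eqref{Ek}.

Let $K=1/(nh)$. Splitting $\bm_3$ into residues $u$ modulo $K$ gives polynomials $F_{p,u}$ of degree less than $n$ with $H(p,z_3)=\sum_{u=0}^{K-1}e^{-ihuz_3}F_{p,u}(e^{-iz_3/n})$. Parseval's identity yields
\[
\sum_{l=0}^{K-1}|H(p,z_3+2\pi nl)|^2=K\sum_ue^{2hu\im z_3}|F_{p,u}(e^{-iz_3/n})|^2
\]
and
\[
\int_{[0,2\pi/h)^2}\sum_u\|F_{p,u}\|^2dp=(2\pi/h)^2\|f\|^2 .
\]
Take $z_3=t_\alpha\pm\zeta(p-k'_\alpha)$, and include the factor $e^{-2b}$ of \eqref{Ek} for the upper sign. For both signs, the resulting weight of $K|F_{p,u}(w_\alpha^\pm)|^2$ is at least $e^{-2b/n}\max(1,|w^\pm_\alpha|)^{-2(n-1)}$.

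Now sum \eqref{Ek} over $\Lambda$, substitute $p=k'+q$, and use the periodicity of $H$ to integrate over one period in $p$. Proposition \ref{p:nodes} gives $\cE_\Lambda(f)\ge cT^{-6}n^{-1}e^{-2\Gamma_1-2B(R_1)/n}\|f\|^2$. Thus
\begin{equation}\label{general}
\log\kappa(\Lambda)\le\Gamma+C\big(n^{-1/2}B(R_1)+\sqrt{n\log T}+\log T\big).
\end{equation}
The choice $n\in(T/2,T]$ proves the first assertion.

For the second, note that $\Gamma=0$. Choose $n$ of order $\epsilon^{-2}$ and so large that $R_1\le R^*$. Then $B(R_1)=0$. If $n\le T$ we use \eqref{general}, and otherwise we use the first assertion. In both cases $\log\kappa(\Lambda)\le C(\epsilon^{-1}\sqrt{\log T}+\log T)$, which suffices.
\end{proof}

\section{Proof of Theorem \ref{t:flat}}\label{s:flat}
We cut the body into thin layers. Translation by one layer multiplies each plane-wave measurement by a scalar, so these measurements are evaluations of a vector-valued polynomial. We first prove an inequality for such evaluations. We then show that general sensitivities can be replaced by a discrete family of plane waves.

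\subsection{An inequality for vector-valued polynomials}
It is essential that the right-hand side below does not depend on $m$ or on the number of nodes.

\begin{lemma}\label{l:det}
Let $X$ be a Hilbert space of dimension $m\ge1$, and let $n\ge1$. For $F(w)=\sum_{v=0}^{n+1}x_vw^v$ with $x_v\in X$, put
\[
\|F\|^2=\sum_v\|x_v\|^2,\qquad\cQ(F)=\sum_j|\lambda_j(F(w_j))|^2,
\]
where the $\lambda_j$ are finitely many linear functionals on $X$ and $w_j\in\mathbb C\setminus\{0\}$. Suppose that $\cQ(F)\ge\theta^{-2}\|F\|^2$ for all such $F$. Suppose also that $\cQ$ has trace at most $mt$ on each of $X$ and $w^{n+1}X$. Then some set $S$ of $nm$ indices satisfies
\[
\frac1m\sum_{j\in S}\big|\log|w_j|\big|\le\log\big(e(n+1)t\theta^2\big).
\]
\end{lemma}

\begin{proof}
Let $V$ and $V'$ be the matrices of $F\mapsto(\lambda_j(F(w_j)))_j$ on the polynomials with exponents in $\{1,\dots,n\}$ and $\{1,\dots,n+1\}$ respectively. We use the bases induced by an orthonormal basis of $X$. A subscript selects rows. By the Cauchy--Binet formula,
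\[
\pi(S)=|\det V_S|^2/\det V^*V
\]
is a probability distribution on the sets of $nm$ indices.

Let $\pi(S)>0$. Since $V_S$ is invertible, there is an $m\times m$ matrix polynomial $\Sigma_S(w)=w^n\mathrm{Id}+\cdots$ of degree $n$ with $\lambda_j\circ\Sigma_S(w_j)=0$ for all $j\in S$. Multiplication by $w$ on the $nm$-dimensional space $X[w]/\Sigma_SX[w]$ is given by a block companion matrix, whose characteristic polynomial is $\det\Sigma_S$. The functionals $F\mapsto\lambda_j(F(w_j))$, $j\in S$, are well defined and linearly independent on this quotient. They are eigenvectors of the transposed map, with eigenvalues $w_j$. Therefore
\[
\det\Sigma_S(w)=\prod_{j\in S}(w-w_j).
\]
Let $H_S$ be the matrix of the form $x\mapsto\cQ(w\Sigma_S(w)x)$. By hypothesis, $H_S$ dominates $\theta^{-2}$ times the mean of $\Sigma_S^*\Sigma_S$ over the unit circle. Concavity of $\log\det$ and Jensen's formula give
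\begin{equation}\label{mahler}
\det H_S\ge\theta^{-2m}\prod_{j\in S}\max(1,|w_j|)^2 .
\end{equation}

Next we bound the mean of $\det H_S$. Replacing each basis vector $w^{n+1}x$ by $w\Sigma_S(w)x$ is a column operation on $V'$ of determinant one. It makes the last $m$ columns vanish in the rows $S$. So Cauchy--Binet gives
\[
|\det V_S|^2\det H_S=\sum_{S'\supset S,\ |S'|=nm+m}|\det V'_{S'}|^2 .
\]
Summing over $S$, we obtain
\[
\mathbb E_\pi\det H_S\le\binom{nm+m}{m}\frac{\det V'^*V'}{\det V^*V}\le\big(e(n+1)\big)^mt^m .
\]
Here Fischer's inequality bounds the quotient by the determinant of $\cQ$ on $w^{n+1}X$. That determinant is at most $t^m$ by the inequality of the means. With $K=e(n+1)t\theta^2$, \eqref{mahler} now gives
\[
\mathbb E_\pi\prod_{j\in S}\max(1,|w_j|)^2\le K^m .
\]
The substitution $F(w)\mapsto w^{n+1}F(1/w)$ replaces $(w_j,\lambda_j)$ by $(1/w_j,w_j^{n+1}\lambda_j)$. It preserves the hypotheses and leaves $\pi$ unchanged. The same bound therefore holds with $1/|w_j|$ in place of $|w_j|$. By Cauchy--Schwarz, $\mathbb E_\pi\exp\sum_{j\in S}|\log|w_j||\le K^m$, and the lemma follows.
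\end{proof}

\subsection{Expressing sensitivities in terms of plane waves}
After decreasing $W$ if necessary, we may assume $W\le1000\,T^{5/2}$. Put $L=W^{3/5}$, so that $15L\le W$, and let
\[
\Omega=(0,W)^2\times(\delta,1-\delta),\qquad\Omega_0=(4L,W-4L)^2\times(2\delta,1-2\delta).
\]
The set $\{q:|\zeta(q)|<1/W\}$ has area at most $2\pi W^{-2}<(2\pi/W)^2$. Hence some shifted lattice $\mathcal L=q_0+(2\pi/W)\Z^2$ avoids it. For $q\in\mathcal L$ define
\[
e_q^+(x)=e^{-iq\cdot x'+i\zeta(q)(x_3-\delta)},\qquad e_q^-(x)=e^{-iq\cdot x'+i\zeta(q)(1-\delta-x_3)} .
\]

\begin{lemma}\label{l:waves}
There are linear functionals $a_q^\pm$ on $\cS(D)$ such that, with $K=T^C\exp(CTW^{-2/5})$,
\[
\sum_{q\in\mathcal L,\,\pm}\frac{|a^\pm_q(s)|^2}{1+b(q)}\le K^2\|s\|_*^2,\qquad
\sup_{\Omega_0}\Big|s-\sum_{q\in\mathcal L,\,\pm}a_q^\pm(s)e_q^\pm\Big|\le Ke^{-2T}\|s\|_* .
\]
\end{lemma}

\begin{proof}
Choose a smooth $W$-periodic function $\psi(x')$ with values in $[0,2T]$ and $|\partial^\alpha\psi|\le CTL^{-|\alpha|}$ for $|\alpha|\le4$. Within $[0,W]^2$, we require $\psi=0$ outside $(L,W-L)^2$ and $\psi=2T$ on $(3L,W-3L)^2$. Put
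\[
\omega(x)=\tfrac\tau2(1+x_3)^2-\psi(x'),\qquad\tau=C_1TL^{-2/3}=C_1TW^{-2/5},
\]
where $C_1$ is a large constant. In particular $\tau\ge1$. Let $\mathcal D$ be the space of smooth functions $v$ on $\R^2\times(\delta,1-\delta)$ that vanish near both faces and for which $e^{-iq_0\cdot x'}v$ is $W$-periodic. We claim that, in $L^2(\Omega)$,
\begin{equation}\label{carleman}
\|e^\omega v\|\le\|e^\omega Pv\|,\qquad v\in\mathcal D .
\end{equation}

Let $u=e^\omega v$. Then $e^\omega Pv=P_1u+P_2u$, where
\[
P_1=\Delta+|\nabla\omega|^2+\re\beta^2,\qquad P_2=-2\nabla\omega\cdot\nabla-\Delta\omega+i\im\beta^2
\]
are symmetric and skew-symmetric respectively. Computing $[P_1,P_2]$ and integrating by parts gives
\[
\|e^\omega Pv\|^2=\|P_1u\|^2+\|P_2u\|^2+\int_\Omega4\,\omega''(\nabla u,\nabla\bar u)+\big(4\,\omega''(\nabla\omega,\nabla\omega)-\Delta^2\omega\big)|u|^2 .
\]
With $\mu=TL^{-2}$, the integral is at least $-C\mu\|\nabla u\|^2+(4\tau^3-C\mu T^2)\|u\|^2$. Pairing $P_1u$ with $u$ shows that
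\[
\|\nabla u\|^2\le\|P_1u\|\|u\|+C(\tau^2+T^2)\|u\|^2 .
\]
We absorb the term $\|P_1u\|\|u\|$ into $\|P_1u\|^2$ and use $\mu\le T$. This leaves
\[
\|e^\omega Pv\|^2\ge\big(4\tau^3-C\mu(\tau^2+T^2)\big)\|u\|^2 .
\]
Since $\mu\le\tau/C_1$ and $\mu T^2=(\tau/C_1)^3$, this proves \eqref{carleman} for large $C_1$.

Let $\chi(x')$ be a smooth cutoff with bounded derivatives, supported in $(1,W-1)^2$ and equal to $1$ on $[2,W-2]^2$. For $s\in\cS(D)$ let $g=P(\chi s)$. By Lemma \ref{l:fields}(i), $\chi s$ and $g$ have norm at most $T^C\|s\|_*$ in $L^2(\Omega)$. On the support of $g$ we have $\psi=0$, and so $\omega\ge0$. Thus $|\int_\Omega gv|\le\|g\|\|e^\omega Pv\|$ for $v\in\mathcal D$. The Riesz representation theorem, applied in the closure of $e^\omega P\mathcal D$, gives a function $r$ that depends linearly on $s$ and satisfies
\[
\|e^{-\omega}r\|\le\|g\|,\qquad\int_\Omega r\,Pv=\int_\Omega gv=\int_\Omega\chi s\,Pv\quad(v\in\mathcal D).
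\]
Expand $\tilde s=\chi s-r$ as $\sum_{q\in\mathcal L}e^{-iq\cdot x'}s_q(x_3)$. Testing with functions $e^{iq\cdot x'}v_0(x_3)$ shows that $s_q''+\zeta(q)^2s_q=0$. Hence $\tilde s=\sum a_q^\pm e_q^\pm$ for certain coefficients $a_q^\pm$. Since $\omega\le2\tau$, we have $\|\tilde s\|\le T^Ce^{2\tau}\|s\|_*$.

Put $l=1-2\delta$. For fixed $x'$, the Gram matrix of $e_q^+,e_q^-$ in $L^2(\delta,1-\delta)$ has the eigenvalues
\[
2e^{-bl}\int_{-l/2}^{l/2}|\cos\zeta t|^2dt,\qquad2e^{-bl}\int_{-l/2}^{l/2}|\sin\zeta t|^2dt .
\]
We have $|\sin\zeta t|^2=\sin^2(t\re\zeta)+\sinh^2(bt)$, and likewise for the cosine. So both eigenvalues are at least $c\min(1,|\zeta|)^2/(1+b)\ge cW^{-2}/(1+b)$. The first estimate follows.

On $(3L,W-3L)^2\times(\delta,1-\delta)$, the function $s-\tilde s=r$ solves $Pr=0$ and has $L^2$ norm at most $e^{2\tau-2T}\|g\|$. Interior regularity on balls of radius $\delta$ gives the second estimate.
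\end{proof}

\subsection{The proof}
\begin{proof}[Proof of Theorem \ref{t:flat}]
For $f$ supported in $\Omega_0$, Lemma \ref{l:waves} and Cauchy--Schwarz give
\begin{equation}\label{split}
\cE_\Lambda(f)\le2K^2\cQ(f)+2\cR(f),\qquad\cQ(f)=\sum_{k\in\Lambda}\sum_{q\in\mathcal L,\,\pm}(1+b(q))\Big|\int fe_q^\pm e^{-ik\cdot x}\Big|^2 .
\end{equation}
Here $\cR$ is the form associated with the remainder in that lemma, and $\tr\cR\le MW^2K^2e^{-4T}$ by \eqref{trace}. Also $\tr\cQ\le MT^C$ on $L^2(\Omega_0)$, because $|e_q^\pm|\le e^{-\delta b(q)}$ there and $b(q)\ge|q|-|\beta|$.

\emph{Layers.} Let $X_0$ be spanned by the $\Phi_\bm$ with $h\bm\in[5L,W-5L]^2\times[3\delta,4\delta)$. Its dimension satisfies $m_0\ge N\delta(W-11L)^2$, so $M\le T^Cm_0$. Let $U$ be translation by $\delta$ in $x_3$, and let $n=1/\delta-9$. The spaces $U^vX_0$, $0\le v\le n+1$, are mutually orthogonal subspaces of $\cT$ whose elements are supported in $\Omega_0$. Let $Y$ be their sum.

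\emph{Removing the remainder.} Put $r_0=m_0/(T(n+2))$. Let $\theta^{-2}$ be the $(\lfloor r_0\rfloor+1)$th smallest eigenvalue of $\cE_\Lambda$ on $Y$. Then $\kappa(\Lambda)\ge\theta$, so it suffices to bound $\theta$ from below. We may assume that $\theta$ is finite.

If $4\theta^2\tr\cR>r_0$, then $\theta\ge e^{2T}/(KT^C)$, and we are done because $\Gamma\le2T$. Otherwise $\cR$ has at most $r_0$ eigenvalues above $\theta^{-2}/4$ on $Y$. By \eqref{split}, we then have $\cQ(f)\ge(2K\theta)^{-2}\|f\|^2$ on a subspace $Y'\subset Y$ of codimension at most $2r_0$. Let
\[
X=\{x\in X_0:U^vx\in Y'\text{ for }0\le v\le n+1\},\qquad m=\dim X\ge m_0(1-2/T).
\]

\emph{The polynomial inequality.} Identify $\sum_vU^vx_v$ with the polynomial $\sum_vx_vw^v$. The operator $U$ multiplies the functional of index $j=(k,q,\pm)$ in \eqref{split} by $w_j=e^{i\delta(\pm\zeta(q)-k_3)}$. So $\cQ$ has the form required in Lemma \ref{l:det}, and $|\log|w_j||=\delta b_j$ with $b_j=b(q)$. Since $X$ is finite-dimensional, a finite part of the sum satisfies half of the lower bound for $\cQ$. The lemma, with $t=T^C$, yields a set $S$ of $nm$ indices such that
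\begin{equation}\label{up}
\frac\delta m\sum_{j\in S}b_j\le2\log(K\theta)+C\log T .
\end{equation}

\emph{Counting waves.} Each $q$ occurs in $2M$ indices, and $b_j\ge y_0-(y_0-b_j)_+$. Hence
\[
\frac\delta m\sum_{j\in S}b_j\ge n\delta y_0-\frac{2\delta M}m\sum_{q\in\mathcal L}(y_0-b(q))_+ .
\]
For $y\le y_0$, the set $\{b<y\}$ is empty or a disc of radius at most $\sqrt{2\pi R}$. It therefore contains at most $(W/2\pi)^2|\{b<y\}|+CW\sqrt R$ points of $\mathcal L$. Integrating over $y\in(0,y_0)$ and using \eqref{legendre} gives
\[
\sum_{q\in\mathcal L}(y_0-b(q))_+\le\frac{W^2R}2\Big(y_0-2\Gamma+\frac{Cy_0}W\Big).
\]
Finally, $2\delta M/m\le2(RW^2)^{-1}(1+CW^{-2/5}+C/T)$ and $n\delta=1-9\delta$. So the left side of \eqref{up} is at least $2\Gamma-C(TW^{-2/5}+1)$, and the theorem follows.
\end{proof}

\begin{remark}
The instability is visible in individual coefficients, which is how it is measured in MRI. The proof shows that the inverse of $\cE_\Lambda|_Y$ has trace at least $r_0\theta^2\ge T^{-C}\theta^2\dim Y$. Under white noise of unit variance, the least-squares estimate of some coefficient $\langle f,\Phi_\bm\rangle$ therefore has a standard deviation that obeys the lower bound of Theorem \ref{t:flat}.
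\end{remark}

\begin{proof}[Proof of Corollary \ref{c:rate}]
We have $\Gamma(R_\theta)=\log\theta$ and $\sqrt{R_\theta}\asymp\beta+\log\theta\to\infty$. Fix $\epsilon\in(0,\frac12)$. By \eqref{real}, $\Gamma((1+\epsilon)R_\theta)\ge\log\theta+c_\epsilon\sqrt{R_\theta}$. Theorem \ref{t:flat} then gives $\Theta>N/((1+\epsilon)R_\theta)$ eventually.

Now let $R=(1-\epsilon)R_\theta$. If $R\le(1-\epsilon/2)R^*$, the second part of Theorem \ref{t:upper} gives $\log\kappa(\Lambda)\le C_\epsilon\log(2+\beta)<\log\theta$ eventually. Otherwise $R_\theta\ge(1+\epsilon/2)R^*$. Then $\Gamma(R)\le\log\theta-c_\epsilon\sqrt{R_\theta}$, and the first part applies. In both cases $\Theta\le N/R$.
\end{proof}

\section{Proof of Theorem \ref{t:round}}\label{s:round}
Let $P_ku=e^{ik\cdot x}P(e^{-ik\cdot x}u)$. This operator has the symbol
\[
p_k(z)=\beta^2-(z-k)\cdot(z-k),\qquad z=\xi+i\eta\in\mathbb C^3 .
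\]
If $u$ has compact support in $D$, then $P_ku$ is invisible to every coil at frequency $k$. We construct one entire function divisible by all the $p_k$, whose inverse Fourier transform is almost supported in a ball. Throughout, $Z=\ell\log T$. Note that $T^2\le CR$ and $T\le e^Z$.

\subsection{A canonical product}
For $|k|\le4T$ put $E_k=p_k/T^2$. For $|k|>4T$, the function $\log(p_k(z)/p_k(0))$ is holomorphic and uniformly bounded on $|z|\le|k|/8$. Let $t_k$ be its Taylor polynomial of degree three, and put $E_k=e^{-t_k}p_k/p_k(0)$. Write $g(z,k)=\log|E_k(z)|$. Cauchy's estimates give
\begin{equation}\label{far}
|g(z,k)|+|k||\nabla_kg(z,k)|\le C|z|^4|k|^{-4},\qquad|k|\ge16(T+|z|).
\end{equation}
Also, $\log|p_k(z)|$ is locally square integrable in $k$, locally uniformly in $z$. Hence $\Psi(z)=\int_{\R^3}g(z,k)\,dk$ is continuous.

\begin{lemma}\label{l:Psi}
There are $a_0,a_1\in\mathbb C$ such that
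\[
\Psi(z)=\re(a_0+a_1z\cdot z)+2\pi\int_{\R^2}(|\eta|-b(q))_+\,dq .
\]
\end{lemma}
\begin{proof}
The function $g(z,k)$ differs from $\log|p_0(z-k)|$ by a polynomial of degree at most three in $(\xi,\eta)$. Let $\partial^\alpha$ be a derivative of order three in these six variables, and let $\vartheta$ be a test function. Put $H(k)=\langle\partial^\alpha\log|p_0(\cdot-k)|,\vartheta\rangle$. Then $H$ is smooth, with $H=O(|k|^{-3})$ and $\nabla H=O(|k|^{-4})$. By the divergence theorem,
\[
\langle\partial_{\xi_j}\partial^\alpha\Psi,\vartheta\rangle=-\int\partial_{k_j}H\,dk=0 .
\]
So $\nabla_\xi\Psi$ is a polynomial vector field of degree at most two. Since $\Psi$ is invariant under $O(3)$, this field is equivariant. In particular it is odd, and hence linear. It is therefore a linear combination of $\xi$ and $\eta$. Thus $\Psi=\re(a_1z\cdot z)+\Psi_0(|\eta|)$ for some continuous $\Psi_0$.

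On the complex line $z=(0,0,t+iy)$, the zeros of $E_k$ are $t+iy=k_3\pm\zeta(k')$. Taking the Laplacian in $(t,y)$ and integrating over $k$ shows that
\[
\frac{d^2}{dy^2}\Psi_0(|y|)=2\pi\int(\delta_{b(q)}+\delta_{-b(q)})\,dq,
\]
where $\delta_y$ denotes a point mass. The integral in the statement has the same second derivative. The difference is affine and even, hence constant.
\end{proof}

Let $\Lambda$ be as in part (i), and assume it is nonempty. Add points to $\widetilde\Lambda$ so that the resulting multiset $\Lambda'$ has exactly $\nu=\lfloor\ell^3/(8\pi^3R)\rfloor$ points in each cube of the grid $\ell\Z^3$. Put $\rho=\nu/\ell^3$, so that $\rho\le1/(8\pi^3R)\le CT^{-2}$. The product $\Pi=\prod_{k\in\Lambda'}E_k$ converges to an entire function. Let $\varpi$ be a fixed smooth probability density on the unit ball, dilated to $\{|\xi|\le T\}$.

\begin{lemma}\label{l:prod}
We have
\[
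\log|\Pi(z)|\le\rho\Psi(z)+CZ(1+|z|/T)^3,\qquad\int_{\R^3}(\log|\Pi|-\rho\Psi)\,\varpi\,d\xi\ge-CZ .
\]
\end{lemma}
\begin{proof}
We compare $\sum_{k\in\Lambda'}g(z,k)$ with $\rho\int g(z,k)\,dk$, cube by cube. Let $r=16(T+|z|)$. By \eqref{far}, the cubes outside $\{|k|\le r\}$ contribute an error of modulus at most $C\rho\ell r^2$.

On the other cubes write $g=\log|p_k(z)/T^2|-g_1$. The term $g_1$ vanishes for $|k|\le4T$. For $4T<|k|\le2r$ it satisfies $|g_1|\le C(r/T)^3$ and $|\nabla_kg_1|\le Cr^3|k|^{-4}$. We use the first bound on the $O(T^2/\ell^2)$ cubes that meet the sphere $|k|=4T$, and the second elsewhere. The resulting error has modulus at most $C\rho\ell r^3/T$.

It remains to treat $\log|p(k)|$, where $p(k)=p_k(z)$. In each variable $k_i$, the polynomial $-p$ is a monic quadratic. Let $z_i^\pm$ be its roots, which do not depend on $k_i$. Then $\partial_ip/p=\sum_\pm(k_i-z_i^\pm)^{-1}$. If $k$ and $\tilde k$ lie in the same cube, Taylor's formula gives
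\[
\frac{|p(\tilde k)|}{|p(k)|}\le1+\frac{C\ell|\nabla p(k)|+C\ell^2}{|p(k)|}\le\prod_{i,\pm}\Big(1+\frac{C\ell}{|k_i-z_i^\pm|}\Big).
\]
The logarithm of each factor has integral at most $C\ell\log(r/\ell)$ over $|k_i|\le2r$. So the sum exceeds $\rho$ times the integral by at most $C\rho\ell r^2\log(r/\ell)$. Together these bounds prove the first inequality.

For the second, take $r=32T$ for all $|\xi|\le T$. The first two errors are then $O(\ell)$. The average $k\mapsto\int\log|p_k(\xi)/T^2|\,\varpi(\xi)\,d\xi$ has gradient $O(1/T)$ on $|k|\le2r$, as one sees by moving the derivative onto $\varpi$. Its Riemann sum has error $O(\rho\ell T^2)=O(\ell)$ as well.
\end{proof}

\subsection{The proof}
\begin{proof}[Proof of Theorem \ref{t:round}]
(i) Let $x_0$ be the centre of the ball. At least $cN$ of the $\Phi_\bm$ are supported within distance $\frac14$ of $x_0$. By Lemma \ref{l:fields}(i) and \eqref{trace}, $\cE_\Lambda$ has trace at most $MT^C$ on their span. Hence $\kappa(\Lambda)\ge T^{-C}$. We may therefore assume that $\Gamma\ge C_2Z$ with $C_2$ large. In particular $y_0\ge1$.

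\emph{An almost invisible function.} Define
\[
\sigma(z)=\Pi(z)\exp\Big(-\rho(a_0+a_1z\cdot z)-ZT^{-4}(z_1^4+z_2^4+z_3^4)\Big).
\]
By \eqref{legendre}, $2\pi\rho\int(y_0-b)_+\le y_0/2-\Gamma$. Replacing $y_0$ by $y_0+1$ increases the left side by at most $C\rho T^2\le C$. For $|\eta|\le4T$ we have $\re\sum z_i^4\ge c|\xi|^4-CT^4$. Lemmas \ref{l:Psi} and \ref{l:prod} thus give
\begin{equation}\label{sigma}
\log|\sigma(\xi+i\eta)|\le CZ-cZ\frac{|\xi|^4}{T^4}+
\begin{cases}0,&\eta=0,\\ y_0/2-\Gamma,&|\eta|\le y_0+1.\end{cases}
\end{equation}
With Jensen's inequality, they also give
\begin{equation}\label{mass}
\int_{|\xi|\le T}|\sigma(\xi)|^2d\xi\ge e^{-CZ}.
\end{equation}

For $k\in\widetilde\Lambda$ the quotient $\sigma/p_k$ is entire. If $p$ is a monic polynomial in one variable and $G$ is entire, then $|G(0)|\le\max_{|w|=1}|p(w)G(w)|$. This is the maximum principle applied to $G$ times the reversed conjugate of $p$. Hence
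\[
|(\sigma/p_k)(z)|\le\max_{|w|=1}|\sigma(z_1,z_2,z_3+w)| .
\]
Let $f_0$ and $u_k$ be the inverse Fourier transforms of $\sigma$ and $\sigma/p_k$, translated by $x_0$. Then $P_ku_k=f_0$. Shifting the contour to $\eta=y_0(x-x_0)/|x-x_0|$ and using \eqref{sigma}, we obtain
\begin{equation}\label{decay}
|f_0(x)|+|\partial^\alpha u_k(x)|\le\exp\big(CZ-\Gamma+y_0(\tfrac12-|x-x_0|)\big),\qquad|\alpha|\le6,
\end{equation}
uniformly in $k$.

\emph{Passing to wavelets.} Let $\chi$ be a cutoff with values in $[0,1]$, equal to $1$ for $|x-x_0|\le\frac12-4\delta$ and supported in $|x-x_0|\le\frac12-3\delta$. Choose it with $|\partial^\alpha\chi|\le C_\alpha T^{|\alpha|}$. Put
\[
f=h^{3/2}\sum_\bm(\chi f_0)(h\bm)\,\Phi_\bm\in\cT .
\]
By Parseval's identity and Poisson summation,
\[
h^3\sum_\bm|f_0(h\bm)|^2=(2\pi)^{-3}\int_{[-\pi/h,\pi/h]^3}\Big|\sum_{l\in\Z^3}\hat f_0(\xi+2\pi l/h)\Big|^2d\xi .
\]
For $|\xi|\le T$, the terms with $l\ne0$ are at most $\exp(CZ-cZ|l|^4(hT)^{-4})$. By \eqref{fine}, their sum is negligible compared with \eqref{mass}. So the left side is at least $e^{-CZ}$. By \eqref{decay}, the points where $\chi\ne1$ contribute at most $e^{CZ-2\Gamma}$ to it. For large $C_2$ we conclude that $\|f\|\ge e^{-CZ}$.

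\emph{The data.} Let $k\in\Lambda$ and $\|s\|_*\le1$. Put $s^k(x)=\int\Phi(y)e^{-ihk\cdot y}s(x+hy)\,dy$. Near the support of $\chi$ we have $Ps^k=0$, and the derivatives of $s^k$ up to order five are at most $T^C$. Poisson summation gives
\[
\int fse^{-ik\cdot x}=h^3\sum_\bm(\chi f_0s^k)(h\bm)\,e^{-ihk\cdot\bm}=\sum_{\tilde k\in k+2\pi h^{-1}\Z^3}\int\chi f_0\,s^ke^{-i\tilde k\cdot x}.
\]
In each integral write $\chi f_0=P_{\tilde k}(\chi u_{\tilde k})-[P_{\tilde k},\chi]u_{\tilde k}$. The first term contributes zero. The commutator is a first-order operator with coefficients of size $T^C(1+|\tilde k|)$. They are supported where $|x-x_0|\ge\frac12-4\delta$, and $y_0\delta\le1$. So \eqref{decay} and five integrations by parts bound each integral by $e^{CZ-\Gamma}(1+|\tilde k|)^{-4}$. Since $\sum_{\tilde k\in\widetilde\Lambda}(1+|\tilde k|)^{-4}\le C\nu\le T^C$, we obtain
\[
\cE_\Lambda(f)^{1/2}\le\sum_{k\in\Lambda}\cE_k(f)^{1/2}\le e^{CZ-\Gamma}.
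\]
This proves (i).

(ii) Use the pattern of Section \ref{s:upper} with $n\in(T/2,T]$, and with $R$ replaced by $R_2=R(1+Z/T)\le2R$. By \eqref{Gamma}, $\Gamma(R_2)\le\Gamma+CZ$. So \eqref{general} gives $\log\kappa(\Lambda)\le\Gamma+CZ$ with probability at least $2/3$.

It remains to check the local acceleration. Put $\nu_0=\ell^3/(8\pi^3R)\ge c\ell^3/T^2$, and note that $d\le C\sqrt T$. Any cube of side $\ell$ lies in the product of a block of at most $(\ell/d+2)^2$ cells and an interval of length at most $\ell+4\pi$ with endpoints in $2\pi\Z$. Modulo the periods of the pattern, there are at most $T^C$ such products. The number of points in each is a sum of independent Bernoulli variables, with mean at most $\nu_0(1+Z/T)^{-1}(1+C\sqrt T/\ell)$. By Bernstein's inequality, with probability at least $5/6$ all these numbers are at most
\[
\nu_0\Big(\frac{1+C\sqrt T/\ell}{1+Z/T}+C\sqrt{\frac{\log T}{\nu_0}}\Big).
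\]
Since $\ell\ge T^{4/5}$, both $\sqrt T/\ell$ and $\nu_0^{-1/2}$ are at most $C\ell/T$. As $Z/T=(\ell/T)\log T\le1$, the bracket is at most $1$ for large $T$. Both events occur together with positive probability, which proves (ii).
\end{proof}

\section{Conclusions and future work}
We have found the exponent that governs the best possible conditioning of parallel imaging in a homogeneous body. It is optimal among all patterns for flat boxes of large aspect ratio. When $|\beta|^2=O(R)$, it is also optimal among evenly spread patterns for centrally symmetric convex bodies. The results are asymptotic in $T$. We have not estimated the constants, so they do not give numerical limits at present clinical accelerations.

Several questions remain. We do not know whether strongly clustered patterns can lower the exponent for a ball. Below the threshold, we do not know whether the polynomial bound of Theorem \ref{t:upper} can be replaced by a constant. Both lower bounds use translation invariance, so variable tissue parameters will require a further idea. Finally, we have required recovery of the whole wavelet space. It would be useful to know the corresponding exponent for sparse images.

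\begin{thebibliography}{99}
\bibitem{AGR} B. Adcock, M. Gataric and J. L. Romero. Computing reconstructions from nonuniform Fourier samples: universality of stability barriers and stable sampling rates. \emph{Appl. Comput. Harmon. Anal.}, 46:226--249, 2019.
\bibitem{AHKM} B. Adcock, A. C. Hansen, G. Kutyniok and J. Ma. Linear stable sampling rate: optimality of 2D wavelet reconstructions from Fourier measurements. \emph{SIAM J. Math. Anal.}, 47:1196--1233, 2015.
\bibitem{AHP} B. Adcock, A. C. Hansen and C. Poon. On optimal wavelet reconstructions from Fourier samples: linearity and universality of the stable sampling rate. \emph{Appl. Comput. Harmon. Anal.}, 36:387--415, 2014. arXiv:1208.5959.
\bibitem{ALU} V. Athalye, M. Lustig and M. Uecker. Parallel magnetic resonance imaging as approximation in a reproducing kernel Hilbert space. \emph{Inverse Problems}, 31:045008, 2015.
\bibitem{BF} O. M. Bucci and G. Franceschetti. On the degrees of freedom of scattered fields. \emph{IEEE Trans. Antennas Propag.}, 37:918--926, 1989.
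\bibitem{CA} I. Y. Chun and B. Adcock. Compressed sensing and parallel acquisition. \emph{IEEE Trans. Inform. Theory}, 63:4860--4882, 2017.
\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.}, 2:225--247, 2006.
\bibitem{DW} A. J. Devaney and E. Wolf. Radiating and nonradiating classical current distributions and the fields they generate. \emph{Phys. Rev. D}, 8:1044--1047, 1973.
\bibitem{Hor} L. H\"ormander. \emph{Linear Partial Differential Operators}. Springer, 1963.
\bibitem{Landau} H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.}, 117:37--52, 1967.
\bibitem{OA} O. Ocali and E. Atalar. Ultimate intrinsic signal-to-noise ratio in MRI. \emph{Magn. Reson. Med.}, 39:462--473, 1998.
\bibitem{OGS} M. A. Ohliger, A. K. Grant and D. K. Sodickson. Ultimate intrinsic signal-to-noise ratio for parallel MRI: electromagnetic field considerations. \emph{Magn. Reson. Med.}, 50:1018--1030, 2003.
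\bibitem{SENSE} K. P. Pruessmann, M. Weiger, M. B. Scheidegger and P. Boesiger. SENSE: sensitivity encoding for fast MRI. \emph{Magn. Reson. Med.}, 42:952--962, 1999.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WBP} F. Wiesinger, P. Boesiger and K. P. Pruessmann. Electrodynamics and ultimate SNR in parallel MR imaging. \emph{Magn. Reson. Med.}, 52:376--390, 2004.
\end{thebibliography}
\end{document}
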